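\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\voc}{\operatorname{\mathsf{Voc}}}
\newcommand{\atoms}{\mathsf{At}}
\newcommand{\E}{\exists p.\,}

\title{A Short Proof that Non-Expansive Fuzzy Modal Logic\\
  Has Uniform Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Non-expansive fuzzy modal logic describes transition systems weighted in
  the unit interval, using minimum, fuzzy negation, constant shifts and a
  fuzzy diamond. Gebhart, Schr\"oder and Wild have recently shown that it
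  has uniform interpolants of exponential size. Their proof passes through
  a sequent calculus, an interpolation calculus for threshold judgements,
  and a symbolic version of the latter. We give a direct and self-contained
  semantic proof. The interpolant is defined by one recursion on modal depth
  and verified by attaching suitable successors to a fresh root. As in the
  original theorem, formulae may contain real constants, models may branch
  infinitely, and interpolants have exponential size; for rational
  constants, they are computable in exponential time.
\end{abstract}

\section{Introduction}

In \emph{fuzzy modal logics}, both propositions and transitions hold to a
degree between $0$ and~$1$. \emph{Non-expansive fuzzy modal
logic}~\cite{WildEA18}, known in its multi-modal form as
\emph{non-expansive fuzzy $\ALC$}~\cite{GebhartEA25}, can take minima,
maxima and complements of truth values and shift them by constants, but
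cannot add two truth values. This choice of connectives matters for
interpolation. For instance, \L{}ukasiewicz logic, which does have
truncated addition, lacks Craig interpolation already at the propositional
level~\cite{BaazVeith99}.

Gebhart, Schr\"oder and Wild~\cite[Theorem~7.1]{GebhartEA26} have proved
that the non-expansive logic has \emph{uniform interpolation}: Among the
formulae that avoid an atom~$p$ and lie pointwise above a given formula,
there is a least one. Their argument has three stages. They prove a sequent
calculus for threshold judgements sound and complete; they introduce a
second calculus that computes interpolants at a fixed threshold; and they
give a symbolic recursion that agrees with the second calculus at all
positive thresholds. A lemma on compactness and finite models supports the
first and third stages.

In the present work, we prove the same theorem, including the bounds on
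size and running time, without any of these steps. We adapt the normal form
argument for the two-valued modal logic~$\mathbf K$, which rests on the fact
that $\Diamond\phi\land\Box\psi$ entails $\Diamond(\phi\land\psi)$. Over
fuzzy transitions this entailment fails, but since
$\min(r,1-r)\le\frac12$ for every transition degree~$r$, we still have
\begin{equation}\label{eq:idea}
  \Diamond\phi\land\Box\psi\;\le\;
  \Diamond\bigl(\phi\land(\psi\lor\tfrac12)\bigr).
\end{equation}
The key observation is that a shifted version of the formula under the
right-hand diamond says \emph{exactly} what is required of a witness
for~$\Diamond\phi$, provided that the witness is attached with the least
degree that suffices. The same formula does so at every threshold, so
nothing needs to be made uniform afterwards.

\paragraph{Organization}
Section~\ref{sec:logic} fixes the logic, and Section~\ref{sec:normal}
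provides a propositional normal form. Section~\ref{sec:ui} contains the
interpolant, its verification, and the bounds. The proofs use no results
from the literature.

\paragraph{Related work}
The closest work is~\cite{GebhartEA26}, which has the only previous proof
that we know of and follows the proof-theoretic method of
Pitts~\cite{Pitts92} and B\'ilkov\'a~\cite{Bilkova07}. Our interpolant is a
simplification of the one in~\cite[Section~7]{GebhartEA26}. From there we
take the truncated shifts, the accumulation of box arguments in the order
of their shifts, and the midpoint constants, which generalize the $\frac12$
in~\eqref{eq:idea}. In that construction the midpoints stand outside the
modalities, and a diamond accompanied by $m$ boxes gives rise to $m+1$
diamonds. We move the midpoints inside and need only one. Choosing the
degree of a witness as small as possible is a tableau idea, also present in
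the completeness proof of~\cite{GebhartEA26}.

Uniform interpolation for~$\mathbf K$ is due to Ghilardi~\cite{Ghilardi95}
and Visser~\cite{Visser96}. The overall plan of our proof is the classical
one: pass to a disjunctive normal form~\cite{JaninWalukiewicz95}, delete
the atom, and reinterpret it in a model with duplicated successors. This
plan has been carried out for the
$\mu$-calculus~\cite{DAgostinoHollenberg00}, for $\ALC$ with an exponential
size bound~\cite{TenCateEA06}, and for two-valued coalgebraic
logics~\cite{EnqvistVenema19}; see~\cite{BezhanishviliEA25} for an
exposition.

\section{Non-Expansive Fuzzy Modal Logic}\label{sec:logic}

\paragraph{Syntax}
Over a set $\atoms$ of atoms, \emph{formulae} are given by
\[
  \phi,\psi ::= p\mid 0\mid\neg\phi\mid\phi\ominus c\mid\phi\land\psi\mid
  \Diamond\phi\qquad(p\in\atoms,\ c\in[0,1]).
\]
We abbreviate $\phi\lor\psi=\neg(\neg\phi\land\neg\psi)$,
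$\Box\phi=\neg\Diamond\neg\phi$, $\phi\oplus c=\neg(\neg\phi\ominus c)$ and
$c=0\oplus c$. The set of atoms in~$\phi$ is $\voc(\phi)$, and $\phi$ is
\emph{$p$-free} if $p\notin\voc(\phi)$. The \emph{size} $|\phi|$ counts
symbols, a constant being one symbol.

\paragraph{Semantics}
A \emph{model} consists of a non-empty set $W$ of worlds, transition degrees
$R\colon W\times W\to[0,1]$, and values $p(w)\in[0,1]$ for $p\in\atoms$ and
$w\in W$. A world is always understood to come with its model. Writing
$\land$ and $\lor$ also for minimum and maximum of reals, we put
\begin{gather*}
  0(w)=0,\qquad(\neg\phi)(w)=1-\phi(w),\qquad
  (\phi\ominus c)(w)=(\phi(w)-c)\lor0,\\
  (\phi\land\psi)(w)=\phi(w)\land\psi(w),\qquad
  (\Diamond\phi)(w)=\sup_{v\in W}\bigl(R(w,v)\land\phi(v)\bigr).
\end{gather*}
Hence $(\Box\phi)(w)=\inf_{v\in W}((1-R(w,v))\lor\phi(v))$. The notations
$\phi\le\psi$ and $\phi\equiv\psi$ mean that $\phi(w)\le\psi(w)$,
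respectively $\phi(w)=\psi(w)$, at all worlds of all models.

\section{Normal Forms}\label{sec:normal}

It is convenient to calculate without truncation. An \emph{expression} is
built by $\land$ and $\lor$ from real constants and \emph{shifted formulae}
$\phi+a$, where $a\in\mathbb R$ and $(\phi+a)(w)=\phi(w)+a$. Empty
conjunctions inside expressions are omitted. For $x\in\mathbb R$, let
$[x]=1\land(0\lor x)$, so that
\begin{equation}\label{eq:clip}
  [x]\ge r\iff x\ge r\qquad\text{for }0<r\le1.
\end{equation}
Since $[-]$ commutes with $\land$ and $\lor$, every expression $e$ yields a
\emph{formula} $[e]$ with $[e](w)=[e(w)]$: Replace each constant $c$
by~$[c]$, and each $\phi+a$ by $\phi\oplus[a]$ if $a\ge0$ and by
$\phi\ominus[-a]$ otherwise.

Consider the occurrences in $\phi$ of atoms $q$ and formulae $\Diamond\chi$
that are not in the scope of a diamond. Replace those under an odd number of
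negations by their negations $\neg q$ and $\Box\neg\chi$, respectively. We
call the resulting formulae, listed with repetitions, the \emph{components}
of~$\phi$. The next lemma is essentially Goodstein's normal form for lattice
polynomials (see~\cite{CouceiroMarichal09}).

\begin{lemma}\label{lem:dnf}
  If $\phi$ has components $\alpha_1,\dots,\alpha_k$, then there are
  $s_1,\dots,s_k\in\mathbb R$ and $c_I\in[0,1]$ such that
  \[
    \phi\;\equiv\bigvee_{I\subseteq\{1,\dots,k\}}
    \Bigl(c_I\land\bigwedge_{h\in I}(\alpha_h+s_h)\Bigr).
  \]
\end{lemma}
\begin{proof}
  Outside diamonds, rewrite $\chi\ominus c$ as $(\chi-c)\lor0$. Subtracting
  a constant preserves $\land$ and $\lor$, and negation interchanges them,
  so both can be pushed to the leaves. This gives
  $\phi\equiv[f(\alpha_1+s_1,\dots,\alpha_k+s_k)]$, where $f$ is built from
  variables and real constants by $\land$ and~$\lor$. Let $c_I$ be the value
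  of $[f]$ at the characteristic vector of~$I$. For $0<t\le1$, whether
  $f(x_1,\dots,x_k)\ge t$ depends only on the set $J=\{h\mid x_h\ge t\}$,
  and does so monotonically. Thus it holds iff $c_I\ge t$ for some
  $I\subseteq J$. So the two sides of the claim reach the same thresholds
  $t\in(0,1]$, and both take values in $[0,1]$.
\end{proof}

\noindent We call these $2^k$ disjuncts the \emph{clauses} of~$\phi$.

\section{Uniform Interpolation}\label{sec:ui}

\begin{theorem}[Uniform interpolation; Gebhart, Schr\"oder and Wild]
  \label{thm:ui}
  Given a formula $\phi$ and an atom $p$, one can find a formula $\E\phi$
  with the following properties:
  \begin{enumerate}
  \item $\voc(\E\phi)\subseteq\voc(\phi)\setminus\{p\}$;
  \item $\phi\le\E\phi$;
  \item $\E\phi\le\psi$ whenever $\psi$ is $p$-free and $\phi\le\psi$.
  \end{enumerate}
  The modal depth of $\E\phi$ is at most that of~$\phi$.
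\end{theorem}

\noindent Dually, $\forall p.\,\phi=\neg\E\neg\phi$ is then a greatest
$p$-free formula below~$\phi$.

We define $\E\phi$ by recursion on modal depth. Write each clause of $\phi$
as
\[
  \gamma\;=\;\pi\land\lambda\land
  \bigwedge_{i=1}^n(\Diamond\phi_i+a_i)\land
  \bigwedge_{j=1}^m(\Box\psi_j+b_j),
\]
where $\pi$ collects the constant and the shifts of $p$ and $\neg p$, and
$\lambda$ collects the shifts of the other atoms and negated atoms. As a
continuous function of the value of $p$ in $[0,1]$, the expression $\pi$
attains a maximum~$\pi_{\max}$. Put
\begin{align*}
  \hat\phi_i&=\phi_i\land\bigwedge_{j=1}^m
    \Bigl[\bigl(\psi_j+(b_j-a_i)\bigr)\lor\frac{1+b_j-a_i}{2}\Bigr],\\
  \hat\psi_j&=\bigwedge_{l\,:\,b_l\le b_j}\bigl[\psi_l+(b_l-b_j)\bigr],\\
  \gamma^*&=\pi_{\max}\land\lambda\land
    \bigwedge_{i=1}^n\bigl(\Diamond(\E\hat\phi_i)+a_i\bigr)\land
    \bigwedge_{j=1}^m\bigl(\Box(\E\hat\psi_j)+b_j\bigr),
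\end{align*}
and let $\E\phi=[\bigvee_\gamma\gamma^*]$, with $\gamma$ ranging over the
clauses of~$\phi$. The formulae $\hat\phi_i,\hat\psi_j$ have smaller modal
depth than $\phi$, and at depth $0$ there are none, so this is well defined.
The outer truncation does not change any value, because
$\gamma^*\le\pi_{\max}\le1$ and one of the $\gamma^*$ is the constant
$c_\emptyset\ge0$.

To explain $\hat\phi_i$ and $\hat\psi_j$, we look at what the boxes of
$\gamma$ demand of a single successor.

\begin{definition}
  Fix a clause $\gamma$ as above and a threshold $t\in\mathbb R$, and let
  $r\in[0,1]$. An index $j$ is \emph{active at $r$} if $1-r+b_j<t$. A world
  $v$ is \emph{$r$-safe} if $\psi_j(v)+b_j\ge t$ for all $j$ active at~$r$.
\end{definition}

\noindent By the semantics of $\Box$,
\begin{equation}\label{eq:safe}
  (\Box\psi_j)(w)+b_j\ge t\text{ for all }j
  \iff\text{every $v$ in the model of $w$ is $R(w,v)$-safe.}
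\end{equation}
An $r$-safe world remains safe when $r$ decreases. If $j$ is active at $r$,
then $t>b_j$, and every $l$ with $b_l\le b_j$ is active at $r$ as well.

\begin{lemma}\label{lem:edge}
  For $\gamma$ and $t$ as above and every world $v$:
  \begin{enumerate}
  \item If $r=t-a_i$ lies in $(0,1]$, then $\hat\phi_i(v)\ge r$ iff
    $\phi_i(v)\ge r$ and $v$ is $r$-safe.
  \item If $t>b_j$, then $\hat\psi_j(v)+b_j\ge t$ iff $\psi_l(v)+b_l\ge t$
    for all $l$ with $b_l\le b_j$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (1) By~\eqref{eq:clip}, the conjunct of $\hat\phi_i$ indexed by $j$ is at
  least $r$ at $v$ iff $\psi_j(v)+b_j-a_i\ge r$ or $1+b_j-a_i\ge2r$. Since
  $r+a_i=t$, the first alternative reads $\psi_j(v)+b_j\ge t$. The second
  reads $1-r+b_j\ge t$, that is, $j$ is not active at~$r$.

  (2) The shifts in $\hat\psi_j$ are non-positive, so truncation occurs only
  at~$0$. This does not affect comparison with $t-b_j>0$.
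\end{proof}

For worlds $w,w'$, possibly in different models, write $w\sim w'$ if
$\chi(w)=\chi(w')$ for all $p$-free formulae~$\chi$.

\begin{lemma}\label{lem:main}
  For every formula $\phi$, world $w$ and $t\in\mathbb R$:
  \begin{enumerate}
  \item If $\phi(w)>t$, then $(\E\phi)(w)\ge t$. Hence $\phi\le\E\phi$.
  \item If $(\E\phi)(w)>t$, then $\phi(w')\ge t$ for some $w'\sim w$.
  \end{enumerate}
\end{lemma}

\noindent The strict hypotheses provide witnesses for suprema, and the
non-strict conclusions survive infima. This is why we need neither finite
models nor compactness of the logic.

\begin{proof}
  Both parts are by induction on the modal depth of~$\phi$. Let $W$ and $R$
  belong to the model of~$w$.

  \medskip\noindent
  (1) Choose a clause with $\gamma(w)>t$; we show $\gamma^*(w)\ge t$. The
  conjuncts $\pi_{\max}$ and $\lambda$ are clear. By induction and
  monotonicity of the modalities, it remains to show that
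  $\Box\hat\psi_j+b_j$ and $\Diamond\hat\phi_i+a_i$ are at least $t$ at~$w$.
  By~\eqref{eq:safe}, every $v\in W$ is $R(w,v)$-safe.

  For the box, let $v\in W$. Either $1-R(w,v)+b_j\ge t$, or $j$ is active at
  $R(w,v)$. In the latter case, so are all $l$ with $b_l\le b_j$, and
  Lemma~\ref{lem:edge}(2) gives $\hat\psi_j(v)+b_j\ge t$.

  For the diamond, we may assume $r=t-a_i>0$. Since $(\Diamond\phi_i)(w)>r$,
  some $v$ has $R(w,v)>r$ and $\phi_i(v)>r$. This $v$ is $r$-safe, so
  $\hat\phi_i(v)\ge r$ by Lemma~\ref{lem:edge}(1). Thus
  $(\Diamond\hat\phi_i)(w)\ge r$.

  \medskip\noindent
  (2) Choose a clause with $\gamma^*(w)>t$. We first select the successors
  of~$w'$.
  \begin{itemize}
  \item \emph{For each $v\in W$, there is an $R(w,v)$-safe world
      $v'\sim v$.} If no index is active at $R(w,v)$, take $v'=v$. Otherwise
    take an active $j$ with $b_j$ maximal. From
    $(\Box\E\hat\psi_j)(w)>t-b_j>1-R(w,v)$ we get
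    $(\E\hat\psi_j)(v)>t-b_j$. Induction yields $v'\sim v$ with
    $\hat\psi_j(v')\ge t-b_j$, and $v'$ is $R(w,v)$-safe by
    Lemma~\ref{lem:edge}(2).
  \item \emph{For each $i$ with $r_i:=t-a_i>0$, there are $u_i\in W$ with
      $R(w,u_i)>r_i$ and an $r_i$-safe world $z_i\sim u_i$ with
      $\phi_i(z_i)\ge r_i$.} Indeed, as $(\Diamond\E\hat\phi_i)(w)>r_i$,
    some $u_i$ has $R(w,u_i)>r_i$ and $(\E\hat\phi_i)(u_i)>r_i$. Induction
    yields $z_i\sim u_i$ with $\hat\phi_i(z_i)\ge r_i$, and
    Lemma~\ref{lem:edge}(1) applies.
  \end{itemize}
  Form the disjoint union of the models of all $v'$ and $z_i$, with a
  separate copy for each $v$ and each $i$, and add a fresh world~$w'$. Put
  \[
    R'(w',v')=R(w,v),\qquad R'(w',z_i)=r_i,
  \]
  and give degree $0$ to all other pairs that do not lie within one copy.
  Transitions of degree $0$ contribute nothing to a diamond, so formulae
  keep their values in the copies. At $w'$, give $p$ a value that maximizes
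  $\pi$, and give every other atom its value at~$w$.

  We check that $\gamma(w')\ge t$, so that $\phi(w')\ge t$. For $\pi$ and
  $\lambda$, this follows from $\gamma^*(w)>t$. The conjunct
  $\Diamond\phi_i+a_i$ is at least $t$ trivially if $a_i\ge t$, and is
  witnessed by $z_i$ otherwise. For the boxes, we use~\eqref{eq:safe}. The
  worlds $v'$ and $z_i$ were chosen to be safe at their degrees. All other
  worlds are reached with degree $0$, where no index is active because
  $t<\gamma^*(w)\le1+b_j$ for all~$j$.

  Finally, for $p$-free $\chi$, the relations $v'\sim v$ and $z_i\sim u_i$
  give
  \[
    (\Diamond\chi)(w')
    =\sup_{v\in W}\bigl(R(w,v)\land\chi(v)\bigr)\lor
      \bigvee_{i\,:\,r_i>0}\bigl(r_i\land\chi(u_i)\bigr)
    =(\Diamond\chi)(w),
  \]
  where the last step uses $r_i<R(w,u_i)$. Every $p$-free formula is a
  propositional combination of such formulae $\Diamond\chi$ and atoms other
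  than $p$, so $w'\sim w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ui}]
  The claims on vocabulary and modal depth are immediate from the recursion,
  and $\phi\le\E\phi$ is Lemma~\ref{lem:main}(1). Let $\phi\le\psi$ with
  $\psi$ $p$-free. For every $w$ and every $t<(\E\phi)(w)$,
  Lemma~\ref{lem:main}(2) provides $w'\sim w$ such that
  $t\le\phi(w')\le\psi(w')=\psi(w)$. Hence $(\E\phi)(w)\le\psi(w)$.
\end{proof}

\begin{example}
  Take $\phi=\Diamond p\land\Box(\neg p\land q)$. In the only clause with a
  non-zero constant,
  $\hat\phi_1\equiv p\land((\neg p\land q)\lor\frac12)\equiv p\land\frac12$
  and $\hat\psi_1\equiv\neg p\land q$. So
  $\E\phi\equiv\Diamond\frac12\land\Box q$. Without the disjunct $\frac12$
  in $\hat\phi_1$, we would obtain $\Diamond(\frac12\land q)\land\Box q$,
  which is not above~$\phi$: If the only transition from $w$ has degree
  $\frac12$ and leads to a world with $p=1$ and $q=0$, then this formula has
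  value $0$ at $w$, while $\phi(w)=\frac12$.
\end{example}

The same construction gives the bounds of~\cite[Section~7]{GebhartEA26}.

\begin{theorem}\label{thm:size}
  The formulae $\E\phi$ and $\forall p.\,\phi$ have size $2^{O(|\phi|)}$. If
  the constants of $\phi$ are rationals given in binary, then both formulae
  have rational constants and can be computed in time exponential in the
  length of the input.
\end{theorem}
\begin{proof}
  It suffices to treat $\E\phi$. Let $N\le|\phi|$ be the number of
  occurrences of atoms and diamonds in $\phi$, and let $k\le N$ be the
  number of components. There are at most $k2^k$ recursive calls. Each
  argument $\hat\phi_i$ or $\hat\psi_j$ uses the argument of each modal
  component at most once, so it has at most $N-k$ occurrences of atoms and
  diamonds. Besides the results of these calls, $\E\phi$ contains at most
  $C(k+1)2^k$ symbols, for an absolute constant~$C$. By induction,
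  \[
    |\E\phi|\;\le\;k2^k\cdot C8^{N-k}+C(k+1)2^k
    \;\le\;C(2k+1)2^k8^{N-k}\;\le\;C8^N.
  \]
  The same calculation bounds the total number of calls by~$8^N$.

  Now let the constants be rational, with least common denominator~$D$. The
  proof of Lemma~\ref{lem:dnf} computes the $s_h$ and $c_I$ explicitly.
  Keeping only the least shifts of $p$ and of $\neg p$, and using the shift
  $1$ where there is none, we have $\pi\equiv c_I\land(p+a)\land(\neg p+b)$,
  and then
  \[
    \pi_{\max}=c_I\land(1+a)\land(1+b)\land\tfrac{1+a+b}{2}.
  \]
  A recursion step enlarges the argument by at most $O(k)$ symbols, and the
  numbers $k$ along a branch sum to at most~$N$. So all arguments have size
  $O(|\phi|)$. As their constants lie in $[0,1]$, all numbers computed have
  absolute value $O(|\phi|)$. Each step at most doubles the common
  denominator, so all these numbers are multiples of $1/(2^{N+1}D)$ and have
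  polynomial bit length. Thus each of the at most $8^N$ calls processes at
  most $2^N$ clauses in polynomial time each, not counting its own recursive
  calls.
\end{proof}

\begin{remark}
  A finite set $P$ of atoms can be eliminated in one pass. Let $\pi$ collect
  the shifts of all $p$ and $\neg p$ with $p\in P$, maximize it over
  $[0,1]^P$, which can be done atom by atom, and read `$p$-free' as
  `containing no atom of~$P$'. The proofs and bounds are unchanged. For
  $\phi\le\psi$, the choice $P=\voc(\phi)\setminus\voc(\psi)$ therefore
  gives a Craig interpolant of size $2^{O(|\phi|)}$.
\end{remark}

\section{Conclusions}

Uniform interpolation for non-expansive fuzzy modal logic, with exponential
bounds, follows from the classical normal form argument once the interaction
of boxes and diamonds is corrected as in~\eqref{eq:idea}. The arithmetic
behind this correction is the short calculation in Lemma~\ref{lem:edge}. The
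sequent calculus of~\cite{GebhartEA26} and the interpolation theorem for
threshold judgements proved there have their own interest; we have bypassed
them rather than reproved them. Our model construction relies on the fact
that adding a copy of a successor at a lower degree changes no truth value.
Probabilistic models do not allow this operation, so the probabilistic case,
raised in~\cite{GebhartEA26}, would need a further idea.

\end{document}
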